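\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Imputation on a Budget: Completing an Arbitrary Matrix\\ from $r+1$ Actively Sampled Entries per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The columns of an $N\times t$ matrix arrive one at a time. We may read $k$ entries of each column and must then impute the others. We assume only that the columns lie in the unit ball. For every budget $k>r$, we give a polynomial time algorithm whose expected squared error is at most $(1+\epsilon)\frac{k+1}{k+1-r}$ times that of the best rank $r$ approximation, plus $\tilde O(Nr^2/\epsilon^2)$. We prove that the best possible factor equals the constant of offline column subset selection, and that a budget of $r$ forces error $\Omega(\sqrt t/r)$ even without noise. The same algorithm learns the column space with factor $1+\epsilon$ and additive error $\tilde O(Nr/\epsilon)$. Uniformly random sampling needs additive error of order $(N/k)^{r/2}$, up to a logarithm, for fixed $r$. For $2r\le k=O(r)$, the factors of $r$ disappear from our additive terms and the regret is optimal up to logarithms.
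\end{abstract}

\section{Introduction}
A clinic can order only a few tests for each patient, and a survey can put only a few questions to each respondent. Kim and Bayati \cite{kb} modeled such problems by a matrix with a fixed set of $N$ rows, a growing number $t$ of columns, and a hard budget of $k$ observations in every column. They asked whether the column space can be learned under this budget, and whether learning it improves imputation.

They answered the first question for a rank $r$ matrix with small Gaussian noise and independent, incoherent coefficients: alternating minimization succeeds once $k\ge r+1$. Their evidence on the second question was experimental. Their case for active over random sampling rested on experiments and on a comparison of upper bounds.

Real columns need not follow such a model. The population may drift, the noise may be large and correlated, and a few rows or columns may carry most of the signal. This raises three questions. Do $r+1$ entries per column suffice for \emph{every} matrix? How close to the best rank $r$ approximation can the imputed matrix be? And is active sampling necessary?

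We answer all three. Let $\OPT$ be the squared Frobenius distance from the matrix $Y$ to the matrices of rank at most $r$. For every $Y$ with columns in the unit ball, in every order of arrival, our algorithm achieves
\[
\E\|\hat Y-Y\|_F^2\le(1+\epsilon)\,\alpha\cdot\OPT+\tilde O(Nr^2/\epsilon^2).
\]
In polynomial time we obtain $\alpha=\frac{k+1}{k+1-r}$. With exhaustive search over $k$-subsets, $\alpha$ becomes the worst case factor achieved by the best $k$ rows when all of $Y$ is known in advance, and we show that no algorithm does better. So learning online from partial observations costs nothing in the factor. The additive term is nearly linear in $N$ and polylogarithmic in $t$. No such guarantee is possible with $k\le r$, or with uniformly random sampling.

\subsection{Related Works}
One line of work estimates the covariance matrix from a few random entries per column \cite{gonen,cai,cao,zhang}. It controls the subspace but not the individual columns, and its error does not vanish with the noise.

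A second line is matrix completion, where optimal sample bounds for exact recovery are now available \cite{hariri}. These results need incoherence and a number of entries per column that grows with the size of the matrix. The adaptive completion methods of \cite{ks,bz} drop incoherence on one side, but they read some columns in full. The approximation method of \cite{ks} has additive error proportional to $\|Y\|_F$.

Apart from \cite{kb}, the closest work is that of Gonen, Rosenbaum, Eldar and Shalev-Shwartz \cite{gonen}, who learn a subspace to additive accuracy $\epsilon$ from i.i.d.\ vectors in the unit ball. Full observation needs $\Theta(r/\epsilon^2)$ columns, and random sampling needs $(N/k)^2$ times as many. Their active algorithm uses $\tilde O(Nr^2/(k\epsilon^2)+N^3k)$ columns. They asked whether the price of partial observation can be linear at every accuracy. Corollary \ref{cor:single} shows that it can, up to logarithms, when $2r\le k=O(r)$, and gives linear dependence on $N$ for every $k>r$.

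Our algorithm builds on online PCA \cite{wk} and on online learning with self-concordant barriers \cite{ahr}. Kot{\l}owski and Neu \cite{kn} used the log-determinant barrier for bandit PCA and proved small-loss bounds, and \cite{bos} found the minimax regret of that problem. There the learner seeks one direction and observes a quadratic form in a dense vector, which an entry budget does not allow. We also use column subset selection \cite{gs}, interpolation by volume sampling \cite{dw}, Blackwell's approachability argument \cite{blackwell}, and optimistic bonuses in the spirit of \cite{auer}. The division of the budget into entries that fit a column and entries that test the fit comes from \cite{kb}. The main new ingredient is an estimator of $yy^T$ from $r+1$ entries of $y$ whose variance, in the relevant norm, is proportional to the loss of the current subspace on $y$.

\subsection{Organization}
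Section \ref{sec:background} sets up the problem, Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:results} states the results. Section \ref{sec:ideas} outlines the argument and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Background}\label{sec:background}
\textbf{Notation} The columns of $Y\in\R^{N\times t}$ are $y_1,\dots,y_t$. We write $\ip AB=\tr(A^TB)$, and $A_+$ for the positive part of a symmetric matrix. For $\Sigma\succeq0$, $\tail_r(\Sigma)$ is the sum of all but its $r$ largest eigenvalues. Thus $\OPT=\tail_r(YY^T)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\log(Nt/\epsilon)$.

Given $x\in[0,1]^N$, \emph{systematic sampling} lays intervals of lengths $x_1,\dots,x_N$ end to end and selects those that meet a uniformly shifted copy of $\mathbb Z$. Index $a$ is selected with probability $x_a$, and the number selected is the floor or the ceiling of $\sum_ax_a$.

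\subsection{Assumptions}
At step $m$, the learner uses its past observations to choose a rank $r$ orthogonal projector $P_m$ and a set of at most $k$ rows. It sees those entries of $y_m$ and outputs $\hat y_m\in\R^N$. As in \cite{kb}, the entries of one column are chosen together. We study the \emph{imputation loss} $\|\hat Y-Y\|_F^2$ and the \emph{projection loss} $\sum_m\|y_m-P_my_m\|^2$.

\begin{assumption}[Normalization]\label{ass}
The matrix $Y$ is fixed in advance, and $\|y_m\|\le1$ for all $m$.
\end{assumption}

This is our only assumption. The optimal factor will be the following constant. Call $T\in\R^{N\times N}$ a \emph{$k$-rule} if it has at most $k$ nonzero columns, so that $Ty$ depends on at most $k$ entries of $y$.

\begin{definition}[Subset selection constant]
Let $\err_k(\Sigma)$ be the minimum of $\tr((I-T)\Sigma(I-T)^T)$ over $k$-rules $T$. For $k\ge r$, $\alpha^*(r,k)$ is the least $\alpha$ such that $\err_k(\Sigma)\le\alpha\,\tail_r(\Sigma)$ for all $\Sigma\succeq0$ of all sizes.
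\end{definition}

This is column subset selection for the matrix $\Sigma^{1/2}$. Guruswami and Sinop \cite[Theorem 1.1 and Lemma 6.2]{gs} proved that
\begin{equation}\label{eq:gs}
1+\frac rk\le\alpha^*(r,k)\le\bar\alpha(r,k):=\frac{k+1}{k+1-r},
\end{equation}
and that a $k$-rule achieving the factor $\bar\alpha$ can be found in deterministic polynomial time.

At $k=r+1$, $\bar\alpha=(r+2)/2$ is within a factor two of $\alpha^*$. To see this, take $N=r+2$ and $\Sigma=(\Pi+\theta I)^{-1}$, where $\Pi$ is a rank two projector with constant diagonal. As $\theta\to0$, $\err_k(\Sigma)=(2/N+\theta)^{-1}\to N/2$ and $\tail_r(\Sigma)\to2$.

\section{Algorithms}\label{sec:alg}
Let $1\le r<k\le N$ and $\epsilon\in(0,1]$. With a large absolute constant $C_0$, put
\[
\rho=\begin{cases}r&k<2r\\1&k\ge2r,\end{cases}\qquad L=C_0\log(Nt/\epsilon),\qquad A=\lceil\log_2(64/\epsilon)\rceil,\qquad\kappa=\frac1{Nt}.
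\]
The algorithm keeps an average of rank $r$ projectors. Its domain and regularizer are
\[
\F=\{W:\kappa I\preceq W\preceq(1-\kappa)I,\ \tr W=r\},\qquad R(W)=-\log\det W-\log\det(I-W).
\]
It learns from a random fraction $\gamma$ of the columns. On the others it spends the whole budget on imputation.

\paragraph{Algorithm 1: \textsc{BudgetImpute}$(\epsilon,\gamma,\alpha)$}
Let $\eta=c_0\gamma\epsilon/(\rho L^4)$, with a small absolute constant $c_0$. For $m=1,\dots,t$:
\begin{enumerate}
\item Let $W_m$ maximize $\eta\sum_{l<m}\ip{G_l}W-R(W)$ over $\F$.
\item Apply systematic sampling to the eigenvalues of $W_m$. Let $P_m$ project onto the $r$ selected eigenvectors, so that $\E[P_m\mid W_m]=W_m$.
\item With probability $\gamma$, compute $(\bar y,\hat G)=\textsc{Estimate}(W_m,y_m)$ and set $\hat y_m=\bar y$, $G_m=\hat G/\gamma$.
\item Otherwise, draw $T=\textsc{Design}(W_m,k,\alpha,\epsilon)$ and set $\hat y_m=Ty_m$, $G_m=0$.
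\end{enumerate}

The first subroutine turns subset selection into a random rule that is good for every column.

\paragraph{Subroutine 1: \textsc{Design}$(W,k,\alpha,\epsilon)$}
Let $\Omega=I-W$, $\alpha'=(1+\epsilon/2)\alpha$ and $E=0$. Repeat the following $\lceil81N^2/\epsilon^4\rceil$ times, and return one of the rules found, chosen uniformly.
\begin{enumerate}
\item Let $\Gamma=E_+/\tr E_++\frac\epsilon{2N}I$, with first term $I/N$ if $E_+=0$. Let $\Sigma=\Omega^{-1/2}\Gamma\Omega^{-1/2}$.
\item Find a $k$-rule $T$ with $\tr((I-T)\Sigma(I-T)^T)\le\alpha\,\tail_r(\Sigma)$.
\item Let $M=\Omega^{-1/2}(I-T)^T(I-T)\Omega^{-1/2}$, and add $M-\alpha'I$ to $E$.
\end{enumerate}

The second subroutine chooses the entries of a learning column. It returns a rule $T$ and two lists of rows $S^{(1)},S^{(2)}$. Sums over lists count repetitions.

\paragraph{Subroutine 2: \textsc{Sample}$(W)$}
\emph{Case I: $k<2r$ or $r\le2$.}
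\begin{enumerate}
\item Let $K=(2W-I)_+$, $\Delta=W-K$, $\delta=\tr\Delta$ and $p_i=\frac12(\Delta_{ii}/\delta+W_{ii}/r)$.
\item Apply systematic sampling to the eigenvalues of $K$. Let $X\in\R^{N\times d}$ hold the selected eigenvectors. Put $n=\lceil(r-d)/2\rceil$ and $s=1+\lfloor(r-d)/2\rfloor$.
\item Draw a set $S$ of $d$ rows with probability $\det(X_S)^2$, and let $Tz=XX_S^{-1}z_S$. If $d=0$, let $T=0$.
\item Let $S^{(1)}$ consist of $S$ and $n$ independent draws from $p$. Let $S^{(2)}$ consist of $s$ further draws.
\end{enumerate}
\emph{Case II: $k\ge2r$ and $r\ge3$.} Let $\Delta=W$, $\delta=r$, $p_i=W_{ii}/r$ and $n=s=\lfloor r/3\rfloor$. Draw $T=\textsc{Design}(W,r+n,\bar\alpha(r,r+n),1)$. Let $S^{(1)}$ and $S^{(2)}$ each consist of $n$ independent draws from $p$.

\medskip
Case I reads at most $d+n+s=r+1$ entries, and Case II at most $r+3n\le2r$. Let $\pi_i$ be the expected number of occurrences of $i$ in $S^{(1)}$. It equals $K_{ii}+p_i\E n$ in Case I and $np_i$ in Case II.

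\paragraph{Subroutine 3: \textsc{Estimate}$(W,y)$}
The \emph{level} $\nu_i$ of row $i$ is the least integer $\nu\ge0$ with $|y_i|\le2^{\nu+1}\sqrt{W_{ii}}$. Let $y^{(j)}$ keep the entries of $y$ of level $j$ and set the others to zero, and let $y^{(\le j)}=y^{(0)}+\dots+y^{(j)}$. Put $\beta_i=2^{-A}4^{\min(\nu_i,A)}$ if $\nu_i\ge1$, and $\beta_i=0$ otherwise. These quantities are needed only in rows that are read.
\begin{enumerate}
\item Draw $(T,S^{(1)},S^{(2)})=\textsc{Sample}(W)$ and read the corresponding entries.
\item Let $\bar y$ be the Euclidean projection of $Ty^{(0)}$ onto $\{z:\|z\|\le1,\ |z_i|\le2\sqrt{W_{ii}}\text{ for all }i\}$.
\item Form
\[
h(z)=\sum_{i\in S^{(1)}}\frac{z_i}{\pi_i}e_i,\qquad g(z)=\bar y+\sum_{i\in S^{(2)}}\frac{z_i-\bar y_i}{sp_i}e_i,\qquad H=\sum_{j=0}^Ag(y^{(\le A-j)})\,h(y^{(j)})^T.
\]
\item Solve $W\hat G_0+\hat G_0W=HW+WH^T$ for the symmetric matrix $\hat G_0$.
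\item Let $\hat D=\sum_{i\in S^{(1)}}(\beta_i/\pi_i)e_ie_i^T$. Return $\bar y$ and $\hat G=\hat G_0+\hat D$.
\end{enumerate}

\paragraph{Computational Considerations}
The matrix $W_m$ has the eigenvectors of $\sum_{l<m}G_l$, and its eigenvalues solve a separable convex problem. We count real arithmetic operations, treating eigendecompositions and scalar root finding as exact. With $\alpha=\bar\alpha$, each column takes $\mathrm{poly}(N,1/\epsilon)$ time. With $\alpha=\alpha^*$, Step 2 of \textsc{Design} searches all $k$-subsets. We have not tried to optimize running times or logarithms.

\section{Theoretical Results}\label{sec:results}
\subsection{Active Sampling}
Here $r<k\le N$, $\epsilon\in(0,1]$, and Assumption \ref{ass} holds.

\begin{theorem}[Imputation]\label{thm:impute}
Let $\alpha\in\{\alpha^*(r,k),\bar\alpha(r,k)\}$ and $\gamma=\min(1,\epsilon\alpha/\rho)$. Then Algorithm 1 satisfies
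\[
\E\|\hat Y-Y\|_F^2\le(1+C\epsilon)\,\alpha\cdot\OPT+\frac{C\rho^2NL^5}{\epsilon^2}.
\]
\end{theorem}

\begin{theorem}[Column space]\label{thm:proj}
For every $\gamma\in(0,1]$, Algorithm 1 satisfies
\[
\E\sum_{m=1}^t\|y_m-P_my_m\|^2\le(1+\epsilon)\,\OPT+\frac{C\rho NL^5}{\gamma\epsilon}.
\]
With $\gamma=1$ and $\epsilon=\min(1,\sqrt{\rho N/t})$, the expected projection loss is at most $\OPT+\tilde O(\sqrt{\rho Nt})$.
\end{theorem}

When the order of arrival is random, one subspace serves all the columns.

\begin{corollary}[A single subspace]\label{cor:single}
Let $\gamma=1$.
\begin{enumerate}
\item[(a)] Suppose the columns are i.i.d.\ in the unit ball, with $\Sigma=\E yy^T$. Let $\hat P=P_m$ for a uniform $m\le t$. Then $t=\tilde O(\rho N/\epsilon^2)$ columns suffice for $\E\ip{I-\hat P}\Sigma\le\tail_r(\Sigma)+2\epsilon$.
\item[(b)] Suppose the columns of a fixed $Y$ arrive in uniformly random order. Run the algorithm on the first $\lceil t/2\rceil$ of them, and let $\hat P$ be a uniformly chosen $P_m$. Then
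\[
\E\|Y-\hat PY\|_F^2\le(1+3\epsilon)\OPT+\tilde O(\rho N/\epsilon+N/\epsilon^2).
\]
\end{enumerate}
\end{corollary}

\paragraph{Comparison with alternating minimization}
If $Y$ is a rank $r$ matrix plus any matrix $Z$, then $\OPT\le\|Z\|_F^2$. The bounds above need none of the conditions of \cite{kb} on the noise, the singular values or the coherence. There is no initialization phase, whereas the bound of \cite{kb} for that phase is of order $N^3$ columns for fixed $r$ and $k$. On the other hand, our bounds concern expected losses. They do not imply the geometric convergence of principal angles that \cite{kb} prove under small Gaussian noise.

\subsection{Optimality}
\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for all randomized algorithms with budget $k$, on matrices satisfying Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] \emph{(Factor.)} Let $k\ge r$ and $\alpha\ge0$. If for every $N$ the expected imputation loss is at most $\alpha\cdot\OPT+o(t/\log t)$, uniformly in $Y$, then $\alpha\ge\alpha^*(r,k)$.
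\item[(b)] \emph{(Budget.)} If $k\le r<N$, some $Y$ with $\OPT=0$ has expected imputation loss at least $\sqrt t/(2r+2)$.
\item[(c)] \emph{(Additive term.)} If $r\le k\le N/64$, some $Y$ with $\OPT=0$ has expected imputation loss at least $c\min(t,Nr/k)$.
\item[(d)] \emph{(Regret.)} If $r\le k\le N/64$, some $Y$ has expected projection loss at least
\[
\OPT+c\min\Big(t,\frac rk\sqrt{Nt}\Big)\Big/\log^{3/2}(Nt).
\]
\end{enumerate}
\end{theorem}

So $\alpha^*(r,k)$ is exactly the infimum of the achievable factors, and $r+1$ is exactly the least budget at which Theorem \ref{thm:impute} can hold. For $2r\le k=O(r)$, the additive term at fixed $\epsilon$ and the regret are both optimal up to logarithms.

\subsection{Uniformly random sampling}
Under uniformly random sampling, columns $\pm e_1$ with random signs already force expected imputation loss $t(1-k/N)$. Learning the subspace is also much harder.

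\begin{theorem}[Random sampling]\label{thm:random}
For each $r$ there is $c_r>0$ with the following property. Let $N>r$, let each column be observed on an independent uniform $k$-subset, and let $t\le(N/k)^r/(4r+4)$. Then every algorithm has expected projection loss at least $c_r\sqrt t/\log(Nt)$ on some $Y$ that satisfies Assumption \ref{ass} and has $\OPT=0$.
\end{theorem}

For fixed $r$ and $k$, the additive term $\tilde O(N)$ of Theorem \ref{thm:proj} therefore becomes at least $N^{r/2}$, up to logarithms.

\section{Ideas of the Proof}\label{sec:ideas}
The expected projection loss $\ell=y^T(I-W)y$ is linear in $W$. A multiplicative guarantee follows if we can estimate $yy^T$ with second moment proportional to $\ell$, in the local norm of $R$.

With $r$ entries we can predict $y$ with squared error $O(r\ell)$. One more entry corrects the prediction to an unbiased estimate $g$ of $y$. The natural estimate of $yy^T$ multiplies two independent copies of $g$, which exceeds the budget. Our main observation (Lemma \ref{lem:lyap}) is that only one factor has to be accurate. If the product $gh^T$ is symmetrized through a Lyapunov equation, its squared local norm is at most
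\[
2\,\big(g^TW(I-W)g\big)\,\big(h^TWh\big).
\]
The first factor is of order $\rho\ell$. The second only has to be bounded, so $h$ can be a crude importance weighted estimate built from the entries already used for the prediction. Both halves of the barrier are used in this inequality.

The other difficulty is that an entry with $y_i^2\gg W_{ii}$ makes the estimate too large for a stable update. Such entries cannot be explained by $W$, so their total energy is $O(\ell)$. We delete the products $y_iy_j$ that are too large and pay for the deletion with a diagonal bonus. The bonus covers the bias against every competing subspace and costs the learner only $O(\epsilon\ell)$. This is the step that removes all need for incoherence.

Finally, duality converts subset selection into a random rule with expected error at most $(1+\epsilon)\alpha\ell$ on every column. This turns the bound on projection loss into a bound on imputation loss.

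\section{Conclusion}\label{sec:conclusion}
A budget of $r+1$ actively chosen entries per column is necessary and sufficient to impute every matrix with error comparable to its best rank $r$ approximation, up to an additive term polylogarithmic in $t$. The optimal factor is that of offline subset selection. For $r<k<2r$, and for $k\gg r$, our upper and lower bounds on the additive term still differ by factors depending on $r$ and $k$. We also leave open whether that term can scale with the size of the noise instead of the size of the columns.

\appendix
\section{Main Proofs}
We first state the guarantees of the subroutines and deduce the upper bounds from them. The guarantees are proved in Section \ref{app:lemmas} and the lower bounds in Section \ref{app:lower}. Section \ref{app:conc} contains the concentration inequalities.

\paragraph{Notation}
Let $W\in\F$ have eigenvalues $w_a$, and put $Q=W(I-W)$ and $q_a=w_a(1-w_a)$. In an eigenbasis of $W$, the Hessian of $R$ defines the following norm and dual norm on symmetric matrices:
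\[
|Z|_W^2=\sum_{a,b}\frac{Z_{ab}^2}{\omega_{ab}},\qquad\|G\|_W^2=\sum_{a,b}\omega_{ab}G_{ab}^2,\qquad\frac1{\omega_{ab}}=\frac1{w_aw_b}+\frac1{(1-w_a)(1-w_b)}.
\]
We take $C_0$ large enough that $L\ge A+1$ and $L\ge\log(40N)$. The constants in Lemma \ref{lem:est} do not otherwise depend on $C_0$.

\begin{lemma}[\textsc{Design}]\label{lem:design}
If $W\in\F$ and $\alpha\ge\alpha^*(r,k)$, the rule returned by \textsc{Design}$(W,k,\alpha,\epsilon)$ satisfies $\E\|z-Tz\|^2\le(1+\epsilon)\alpha\,z^T(I-W)z$ for all $z\in\R^N$.
\end{lemma}

\begin{lemma}[\textsc{Estimate}]\label{lem:est}
Let $W\in\F$, $\|y\|\le1$ and $\ell=y^T(I-W)y$. The output of \textsc{Estimate}$(W,y)$ satisfies:
\begin{enumerate}
\item[(i)] $\E\|y-\bar y\|^2\le C\rho\ell$.
\item[(ii)] $\ip{yy^T}{P-W}\le\ip{\E\hat G}{P-W}+\epsilon\ell/4$ for every $P\in\F$.
\item[(iii)] $\E\|\hat G\|_W^2\le C\rho L^3\ell+Cr^2e^{-L}$.
\item[(iv)] $\|\hat G\|_W\le C\sqrt\rho\,L^4/\epsilon$ with probability at least $1-CLe^{-L}$, and $\|\hat G\|_W\le Cr^2L/\epsilon$ always.
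\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
Let $\ell_m=y_m^T(I-W_m)y_m$. The expected projection loss is $\Lambda=\sum_m\E\ell_m$. Let $P^*$ be an optimal rank $r$ projector for $Y$, and put $P=(1-1/t)P^*+\frac r{Nt}I$. Then $P\in\F$ and $\sum_my_m^T(I-P)y_m\le\OPT+1$.

We have $0\le R\le2N\log(Nt)$ on $\F$. The usual be-the-leader induction therefore gives
\begin{equation}\label{eq:btl}
\sum_m\ip{G_m}{P-W_m}\le\frac{2N\log(Nt)}\eta+\sum_m\ip{G_m}{Z_m},\qquad Z_m=W_{m+1}-W_m.
\end{equation}
Let $x=|Z_m|_{W_m}$. Since $R$ is self-concordant, \cite[Theorem 4.1.7]{nesterov} gives the first inequality below. The second is the sum of the optimality conditions for $W_m$ and $W_{m+1}$:
\[
\frac{x^2}{1+x}\le\ip{\nabla R(W_{m+1})-\nabla R(W_m)}{Z_m}\le\eta\ip{G_m}{Z_m}\le\eta x\|G_m\|_{W_m}.
\]
Hence, if $\eta\|G_m\|_{W_m}\le1/2$, then $x\le2\eta\|G_m\|_{W_m}$ and $\ip{G_m}{Z_m}\le2\eta\|G_m\|_{W_m}^2$. For small $c_0$, this case applies on the likely event of Lemma \ref{lem:est}(iv).

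Off that event, we use $x\le\sqrt{2N}/\kappa$ and the deterministic bound in (iv). Recall that $G_m=\hat G/\gamma$ with probability $\gamma$ and is zero otherwise. By (iii),
\[
\E\ip{G_m}{Z_m}\le\frac{C\eta}\gamma\big(\rho L^3\E\ell_m+r^2e^{-L}\big)+\frac{Cr^2L^2\sqrt N}{\epsilon\kappa}e^{-L}\le\frac\epsilon4\E\ell_m+\frac1t,
\]
provided $c_0$ is small and $C_0$ is large.

By (ii), the expectation of the left side of \eqref{eq:btl} is at least $(1-\epsilon/4)\Lambda-\OPT-1$. Thus
\[
(1-\epsilon/2)\Lambda\le\OPT+2+2N\log(Nt)/\eta,
\]
and the first claim follows from $(1-\epsilon/2)^{-1}\le1+\epsilon$. The second claim follows because both $\OPT$ and $\Lambda$ are at most $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impute}]
By Lemmas \ref{lem:design} and \ref{lem:est}(i),
\[
\E\|\hat y_m-y_m\|^2\le\big((1+\epsilon)\alpha+C\gamma\rho\big)\E\ell_m\le(1+C\epsilon)\alpha\,\E\ell_m.
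\]
Sum over $m$ and apply Theorem \ref{thm:proj}. By \eqref{eq:gs}, $\alpha\le2\rho$, so $\alpha/\gamma=\max(\alpha,\rho/\epsilon)\le2\rho/\epsilon$. This gives the additive term.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
(a) The projector $P_m$ is independent of $y_m$, and $\E\,\OPT\le t\,\tail_r(\Sigma)$. Theorem \ref{thm:proj} gives $\E\ip{I-\hat P}\Sigma\le(1+\epsilon)\tail_r(\Sigma)+C\rho NL^5/(\epsilon t)$. Finally, $\tail_r(\Sigma)\le1$.

(b) Let $\Sigma=YY^T/t$, $t'=\lceil t/2\rceil$ and $\lambda=32L/(\epsilon^2t)$. The claim is trivial if $\lambda>1$, so assume $\lambda\le1$. For $m\le t'$, let $\Sigma_m$ be the average of $yy^T$ over the columns that have not arrived before step $m$. These form a uniform subset of size at least $t/2$, and $\E\ell_m=\E\ip{I-W_m}{\Sigma_m}$.

The matrices $(\Sigma+\lambda I)^{-1/2}(yy^T+\lambda I)(\Sigma+\lambda I)^{-1/2}$ average to $I$ over all columns and have norm at most $2/\lambda$. By Theorem \ref{thm:chernoff} with $u=\epsilon/2$, we have $\Sigma\preceq(1+\epsilon)(\Sigma_m+\lambda I)$ except with probability $Ne^{-L}\le1/t$. Hence
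\[
\E\ip{I-W_m}\Sigma\le(1+\epsilon)(\E\ell_m+\lambda N)+1/t.
\]
Theorem \ref{thm:proj} gives $\sum_{m\le t'}\E\ell_m\le(1+\epsilon)(t'/t)\OPT+C\rho NL^5/\epsilon$. Average over $m\le t'$ and multiply by $t$.
\end{proof}

\section{Helpful Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:design}]
Since $W$ is an average of rank $r$ projectors, $\tail_r(\Sigma)\le\ip{I-W}\Sigma=\tr\Gamma$. So each iteration has $\ip M\Gamma\le\alpha\tr\Gamma=\alpha'$. Both terms of $\Gamma$ have nonnegative inner product with $M$. Therefore
\[
\ip{M-\alpha'I}{E_+}\le0,\qquad\tr M\le2N\alpha'/\epsilon.
\]
The second inequality gives $\|M-\alpha'I\|_F\le9N\alpha/(2\epsilon)$.

The quantity $\|E_+\|_F$ is the distance from $E$ to the negative semidefinite cone. Hence
\[
\|(E+M-\alpha'I)_+\|_F^2\le\|E_++M-\alpha'I\|_F^2\le\|E_+\|_F^2+\Big(\frac{9N\alpha}{2\epsilon}\Big)^2.
\]
After $J\ge81N^2/\epsilon^4$ iterations, $E/J\preceq(\epsilon\alpha/2)I$. So the average of the matrices $M$ is at most $(1+\epsilon)\alpha I$. Conjugating by $\Omega^{1/2}$ gives the claim.
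\end{proof}

\begin{lemma}[One accurate factor suffices]\label{lem:lyap}
If $W\in\F$ and $WG+GW=gh^TW+Whg^T$, then $\|G\|_W^2\le2(g^TQg)(h^TWh)$.
\end{lemma}
\begin{proof}
We have $\omega_{ab}=q_aq_b/\big(w_aw_b+(1-w_a)(1-w_b)\big)$. As a function of $w_a\in[0,1]$, the expression
\[
(w_a+w_b)\big(w_aw_b+(1-w_a)(1-w_b)\big)
\]
is a product of positive affine functions. It is thus log-concave and is minimized at an endpoint. Its endpoint values are $q_b$ and $w_b(1+w_b)\ge q_b$. By this and symmetry, $\omega_{ab}\le(w_a+w_b)\min(q_a,q_b)$.

In the eigenbasis, $G_{ab}=(w_bg_ah_b+w_ag_bh_a)/(w_a+w_b)$ is a convex combination of $g_ah_b$ and $g_bh_a$. Jensen's inequality gives
\[
\omega_{ab}G_{ab}^2\le q_aw_b\,g_a^2h_b^2+q_bw_a\,g_b^2h_a^2.
\]
Sum over $a$ and $b$.
\end{proof}

\begin{lemma}[Properties of \textsc{Sample}]\label{lem:sample}
In both cases:
\begin{enumerate}
\item[(a)] $\E\|z-Tz\|^2\le C\rho\,z^T(I-W)z$ for all $z$.
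\item[(b)] For all $i$, $\pi_i\ge W_{ii}/5$, $\ Q_{ii}\le10sp_i$, and $\sqrt{Q_{ii}W_{ii}}\le C\sqrt\rho\,sp_i$. Also $\sqrt{Q_{ii}W_{ii}}\le rp_i$.
\item[(c)] For vectors $v_1,\dots,v_N$, let $\xi=\sum_{i\in S^{(1)}}v_i$ and
\[
U=\max_{\theta\in[0,1]^N}\Big\|\sum_i\theta_i\pi_iv_i\Big\|,\qquad V=\sum_i\pi_i\|v_i\|^2,\qquad B=\max_i\|v_i\|.
\]
Then $\|\xi\|\le rB$ and $\E\|\xi\|^2\le C(U^2+V)$. With probability at least $1-8e^{-L}$, $\|\xi\|\le CL^{3/2}(U+\sqrt V+B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In Case II, use Lemma \ref{lem:design} and $\bar\alpha(r,r+n)\le4$. In Case I we use the volume sampling bound of \cite{dw}, which we recall. If $X_S$ is invertible and $i\notin S$, the Schur complement formula gives
\[
\det(X_S)^2(z-Tz)_i^2=\det([X\ z]_{S\cup\{i\}})^2.
\]
Each set of size $d+1$ arises from at most $d+1$ pairs $(S,i)$. By Cauchy--Binet, $\E[\|z-Tz\|^2\mid X]\le(d+1)z^T(I-XX^T)z$. Now use $\E XX^T=K$, $I-K\preceq2(I-W)$ and $d\le r\le2\rho$.

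(b) In Case I, $\Delta$ has eigenvalues $\min(w_a,1-w_a)\ge q_a$. Since $\tr K=r-\delta$, the number $r-d$ lies in $\{\lfloor\delta\rfloor,\lceil\delta\rceil\}$ and has mean $\delta$. So $\E n\ge\delta/2$ and $s\ge\max(1,\delta/2)$, and $\pi_i\ge K_{ii}+\Delta_{ii}/4\ge W_{ii}/4$. In Case II, $n=s\ge r/5$.

In both cases, then, $Q\preceq\Delta$, $\delta\le\min(r,5s)$ and $\sqrt{\delta r}\le C\sqrt\rho\,s$. The claims follow from $p_i\ge\Delta_{ii}/(2\delta)$ and $p_i\ge\sqrt{\Delta_{ii}W_{ii}/(\delta r)}$.

(c) The list $S^{(1)}$ has length at most $r$, which gives the first claim. In Case II, the others follow directly from Lemma \ref{lem:conc}.

In Case I, condition on $X$ and treat $S$ and the $n$ independent draws separately. Only eigenvectors with $w_a>1/2$ are selected, so $\Pr(i\in S\mid X)=(XX^T)_{ii}\le2W_{ii}\le8\pi_i$. If $\delta\ge1$, then $n\le2\delta\le4\E n$, so $np_i\le4\pi_i$. Each of these two sums therefore has conditional mean of norm at most $8U$ and variance parameter at most $8V$, and Lemma \ref{lem:conc} applies. If $\delta<1$, the argument for $S$ is unchanged, and there is at most one independent draw. Its contribution has norm at most $B$ and second moment $\E n\sum_ip_i\|v_i\|^2\le V$.
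\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
\emph{Large entries have small energy.}
If $\nu_i\ge1$, then $|y_i|>2^{\nu_i}\sqrt{W_{ii}}$. In particular $|(Wy)_i|\le\|We_i\|\le\sqrt{W_{ii}}\le|y_i|/2$. Hence
\begin{equation}\label{eq:energy}
\sum_{i:\nu_i\ge1}4^{\nu_i}W_{ii}\le\|y-y^{(0)}\|^2\le4\|(I-W)y\|^2\le4\ell,\qquad\sum_i\beta_iW_{ii}\le4\cdot2^{-A}\ell.
\end{equation}
By the triangle inequality, every $z=y^{(\le j)}$ satisfies
\begin{equation}\label{eq:trunc}
z^TQz\le z^T(I-W)z\le9\ell,\qquad\|z-y^{(0)}\|^2\le4\ell.
\end{equation}

\emph{Proof of (i).}
The convex set in Step 2 of \textsc{Estimate} contains $y^{(0)}$, so projection can only reduce the distance to $y^{(0)}$. Lemma \ref{lem:sample}(a) and \eqref{eq:trunc} give
\begin{equation}\label{eq:pred}
\E\|y^{(0)}-\bar y\|^2\le C\rho\ell.
\end{equation}
Together with \eqref{eq:energy}, this proves (i).

\emph{Proof of (ii).}
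Write $\E_2$ for expectation over the draws in $S^{(2)}$ given all other choices, including $s$. Then $\E_2g(z)=z$ and $\E h(z)=z$, and $h$ does not depend on those draws. Hence $\E H=F$, where
\[
F_{il}=y_iy_l\,\mathbf 1\{\nu_i+\nu_l\le A\}.
\]
The matrix $F$ is symmetric and the Lyapunov equation has a unique solution, so $\E\hat G_0=F$. Thus $\E\hat G=F+\diag(\beta)$.

Let $Z=P-W$ and $u=y-y^{(\le A)}$. Then
\[
\ip{yy^T-F}Z=u^TZ(2y-u)+\sum_{\substack{1\le\nu_i,\nu_l\le A\\\nu_i+\nu_l>A}}y_iy_lZ_{il}.
\]
Since $\|2y-u\|\le2$ and $\|Ze_i\|\le\sqrt{P_{ii}}+\sqrt{W_{ii}}$, the first term is at most
\[
2\sum_{\nu_i>A}|y_i|\big(\sqrt{P_{ii}}+\sqrt{W_{ii}}\big)\le2^{1-A}\|u\|^2+2^A\sum_{\nu_i>A}(P_{ii}+W_{ii}).
\]
In the second term, use $|Z_{il}|\le\sqrt{P_{ii}P_{ll}}+\sqrt{W_{ii}W_{ll}}$ and $1\le2^{\nu_i+\nu_l-A}$. With sums over the rows with $1\le\nu_i\le A$, that term is at most
\[
2^{-A}\Big(\sum_i|y_i|2^{\nu_i}\sqrt{P_{ii}}\Big)^2+2^{-A}\Big(\sum_i|y_i|2^{\nu_i}\sqrt{W_{ii}}\Big)^2\le2^{-A}\sum_i4^{\nu_i}(P_{ii}+W_{ii}),
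\]
by Cauchy--Schwarz. Add the two bounds and write $P_{ii}+W_{ii}=Z_{ii}+2W_{ii}$. By \eqref{eq:energy},
\[
\ip{yy^T-F}Z\le\ip{\diag(\beta)}Z+2\sum_i\beta_iW_{ii}+2^{1-A}\|u\|^2\le\ip{\diag(\beta)}Z+16\cdot2^{-A}\ell.
\]
Since $2^A\ge64/\epsilon$, this proves (ii).

\emph{Bounds on the factors.}
Put $\phi_j=\|Q^{1/2}g(y^{(\le A-j)})\|$, $\psi_j=\|W^{1/2}h(y^{(j)})\|$ and $\chi=\tr(W\hat D)$. As $\omega_{ab}\le w_aw_b$ and $\hat D\succeq0$, we have $\|\hat D\|_W\le\|W^{1/2}\hat DW^{1/2}\|_F\le\chi$. By Lemma \ref{lem:lyap},
\begin{equation}\label{eq:split}
\|\hat G\|_W\le\sqrt2\sum_{j=0}^A\phi_j\psi_j+\chi.
\end{equation}
Below, ``likely'' means with probability at least $1-8e^{-L}$.

For $\psi_j$, apply Lemma \ref{lem:sample}(c) to $v_i=W^{1/2}e_i\,y^{(j)}_i/\pi_i$. Here $U\le\|y^{(j)}\|$, $V\le5\|y^{(j)}\|^2$ and $B\le10\cdot2^j$. So
\begin{equation}\label{eq:psi}
\E\psi_j^2\le C\|y^{(j)}\|^2,\qquad\psi_j\le CL^{3/2}2^j\ \text{ is likely},\qquad\psi_j\le Cr2^j\ \text{ always}.
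\end{equation}

For $\chi$, apply it to the scalars $v_i=\beta_iW_{ii}/\pi_i$. By \eqref{eq:energy} and $\beta_i\le2^A$, we have $U\le\ell\le1$, $V\le20\ell$ and $B\le5\cdot2^A$. So
\begin{equation}\label{eq:chi}
\E\chi^2\le C\ell,\qquad\chi\le CL^{3/2}2^A\ \text{ is likely},\qquad\chi\le Cr2^A\ \text{ always}.
\end{equation}

For $\phi_j$, let $z=y^{(\le A-j)}$, so that $|z_i-\bar y_i|\le4\cdot2^{A-j}\sqrt{W_{ii}}$ and $\|z-\bar y\|\le2$. Condition on everything except the draws in $S^{(2)}$. Then $Q^{1/2}g(z)$ is $Q^{1/2}\bar y$ plus the sum over $S^{(2)}$ of $v_i=Q^{1/2}e_i(z_i-\bar y_i)/(sp_i)$, and its mean is $Q^{1/2}z$. Lemma \ref{lem:sample}(b) gives
\[
\sum_isp_i\|v_i\|^2\le10\|z-\bar y\|^2,\qquad\|v_i\|\le C2^{A-j}\min(\sqrt\rho,\ r/s).
\]
Lemma \ref{lem:conc} and \eqref{eq:trunc} now yield
\begin{equation}\label{eq:phi}
\begin{gathered}
\E_2\phi_j^2\le C\big(\ell+\|y^{(0)}-\bar y\|^2\big)\le C,\\
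\phi_j\le C\sqrt\rho\,L^{3/2}2^{A-j}\ \text{ is likely},\qquad\phi_j\le Cr2^{A-j}\ \text{ always}.
\end{gathered}
\end{equation}

\emph{Proof of (iii).}
The variable $\psi_j$ does not depend on the draws in $S^{(2)}$. For $j\ge1$, we therefore have $\E\phi_j^2\psi_j^2\le C\E\psi_j^2\le C\|y^{(j)}\|^2$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\E\Big(\sum_{j=1}^A\phi_j\psi_j\Big)^2\le CA\ell.
\]
For $j=0$, split according to the likely event in \eqref{eq:psi}. By \eqref{eq:phi} and \eqref{eq:pred},
\[
\E\phi_0^2\psi_0^2\le CL^3\,\E\big(\ell+\|y^{(0)}-\bar y\|^2\big)+Cr^2e^{-L}\le C\rho L^3\ell+Cr^2e^{-L}.
\]
With \eqref{eq:split} and \eqref{eq:chi}, this proves (iii).

\emph{Proof of (iv).}
Insert the likely bounds, or the deterministic bounds, of \eqref{eq:psi}--\eqref{eq:phi} into \eqref{eq:split}. Use $2^A\le128/\epsilon$, $A+1\le L$, and a union bound over the $2A+3$ events.
\end{proof}

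\section{Lower Bound Proofs}\label{app:lower}
In each proof we draw $Y$ at random, independently of the algorithm. A bound on the average then holds for some fixed $Y$. We may assume $\|\hat y_m\|\le1$, since projecting onto the unit ball reduces the loss.

Three of the proofs use columns drawn from $\N(0,\Sigma)$. We scale these by $(C_1\tr\Sigma\cdot\log(Nt))^{-1/2}$, and let the algorithm act arbitrarily on inputs that violate Assumption \ref{ass}. Such inputs have probability at most $(Nt)^{-cC_1}$ for large $C_1$. By Cauchy--Schwarz, conditioning them away changes all expected losses by at most $(Nt)^{-cC_1}$, with a smaller $c$. This is negligible in each case once $C_1$ is large. In Theorem \ref{thm:random}, $C_1$ may depend on $r$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Fix $\Sigma\succeq0$ of trace one and draw i.i.d.\ columns from $\N(0,\Sigma)$. The set of rows read at step $m$ is independent of $y_m$, and Gaussian conditional means are linear. So the expected loss on each unscaled column is at least $\err_k(\Sigma)$. Also $\E\,\OPT\le t\,\tail_r(\Sigma)$. Scaling divides both by $C_1\log(Nt)$. Letting $t\to\infty$ gives $\err_k(\Sigma)\le\alpha\,\tail_r(\Sigma)$.

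(b) Let $\sigma$ be a hidden uniform sign and let $p=t^{-1/2}$. In each column, rows $1,\dots,r-1$ hold independent uniform signs. Row $r$ holds $\zeta$, which is an independent uniform sign with probability $p$ and zero otherwise. Row $r+1$ holds $\sigma\zeta$, and all other rows are zero. The rank is at most $r$.

Call a column a \emph{probe} if rows $r$ and $r+1$ are both read, and let $x$ be the expected number of probes. Probes are impossible if $r=1$. Otherwise a probe misses one of the first $r-1$ rows, so its expected loss is at least $1$.

Until some probe has $\zeta\ne0$, the sign $\sigma$ remains uniform given the observations. During that time, a column that is not a probe has expected loss at least $p$ in the unread row among $r,r+1$. The probability that some probe has $\zeta\ne0$ is at most $px$. So the expected loss is at least
\[
\max\{x,\ pt(1-px)\}\ge\sqrt t/2.
\]
Now divide the columns by $\sqrt{r+1}$.

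(c) Form $r$ disjoint blocks of $b=\lfloor N/r\rfloor\ge N/(2r)$ rows, and hide one uniform row in each. For each column, choose an \emph{active} block uniformly, and let the column be the basis vector of its hidden row. The rank is at most $r$.

Fix $m\le Nr/(64k)$. Let $x$ count the reads made in the block active at step $m$, during those steps up to $m$ at which it was active. Then
\[
\E x\le\frac{k(m-1)}{r^2}+\frac kr\le\frac b{16},
\]
so $\Pr(x>b/4)\le1/4$. The first $\lfloor b/4\rfloor$ such reads find the hidden row with probability at most $1/4$. So with probability at least $1/2$, $x\le b/4$ and the row has not been found. Given the observations and all the active blocks, it is then uniform on at least $3b/4$ rows, and the conditional expected loss is at least $1/2$. Each such column thus has expected loss at least $1/4$.

(d) Draw $X\in\{\pm1\}^{N\times r}$ uniformly, with rows $x_i$. For $\theta\in(0,1]$, draw i.i.d.\ columns from $\N(0,\Sigma)$ with $\Sigma=I+\theta XX^T/r$. We have $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$. So every set $S$ of at most $k$ rows satisfies
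\[
\mathrm{KL}\big(\N(0,\Sigma_{SS})\,\|\,\N(0,(1+\theta)I)\big)\le\frac{\theta^2k^2}{2r^2}\max_{i\ne l}\ip{x_i}{x_l}^2.
\]
The maximum has expectation at most $Cr\log N$. By the chain rule, the mutual information $\mathcal I$ between $X$ and the learner's transcript is at most $Ct\theta^2k^2(\log N)/r$. Choose
\[
\theta=\min\Big(1,\ \frac{cr}k\sqrt{\frac N{t\log N}}\Big),
\]
with $c$ small enough that $\mathcal I\le Nr/16$.

For a fixed rank $r$ projector $P$, comparison of signs with Gaussians gives $\E\exp(\|PX\|_F^2/4)\le2^{r^2/2}$. By the Donsker--Varadhan inequality,
\[
\E\|P_mX\|_F^2\le4\mathcal I+2r^2\log2\le Nr/2.
\]
So $\E\|P_my_m\|^2\le r+\theta N/2$. A rank $r$ projector whose range contains that of $X$ captures $r+\theta N$ in expectation. The expected excess over $\OPT$ is therefore at least $t\theta N/2$. Scaling divides this by at most $2C_1N\log(Nt)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
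Only the first $r+1$ rows will be nonzero. Choose a subspace of $\R^{r+1}$ of dimension $r-1$ on which any $r-1$ coordinates are linearly independent. Let $\Pi$ be its projector, and let $u_+,u_-$ be an orthonormal basis of its orthogonal complement. Draw i.i.d.\ Gaussian columns with one of the two rank $r$ covariances $\Sigma_\pm=\Pi+\lambda u_\pm u_\pm^T$, where $\lambda=c_r'/\sqrt t\le1$.

The probability that some column is read in at least $r$ of these $r+1$ rows is at most $t(r+1)(k/N)^r\le1/4$. On each smaller set of these rows, the principal submatrix of $\Pi$ is positive definite. So the two laws of an observation have divergence at most $C_r\lambda^2$. For small $c_r'$, Pinsker's inequality shows that the two laws of the transcript are within total variation $1/2$.

The matrix $\Sigma_++\Sigma_-$ has $r+1$ eigenvalues that are at least $\lambda$. So every rank $r$ projector satisfies $\ip{I-P}{\Sigma_+}+\ip{I-P}{\Sigma_-}\ge\lambda$. At each step, the expected losses under the two laws therefore sum to at least $\lambda/2$. Under one of them the total is at least $t\lambda/4$, and scaling gives the claim.
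\end{proof}

\section{Concentration Inequalities}\label{app:conc}
\begin{lemma}\label{lem:conc}
Let $S$ be a list of i.i.d.\ rows, or a $d$-subset drawn with probability $\det(X_S)^2$, where $X\in\R^{N\times d}$ has orthonormal columns. Let $\mu_i$ be the expected number of occurrences of $i$. For vectors $v_i$, put
\[
\zeta=\sum_{i\in S}v_i-\sum_i\mu_iv_i,\qquad V=\sum_i\mu_i\|v_i\|^2,\qquad B=\max_i\|v_i\|.
\]
Then $\E\|\zeta\|^2\le V$. For $L\ge\log(40N)$, we have $\|\zeta\|\le CL^{3/2}(\sqrt V+B)$ with probability at least $1-4e^{-L}$.
\end{lemma}
\begin{proof}
For all real $f_1,\dots,f_N$,
\[
\E\exp\Big(\sum_{i\in S}f_i\Big)\le\exp\Big(\sum_i\mu_i(e^{f_i}-1)\Big).
\]
For independent draws this follows from $1+x\le e^x$. In the other case, $\mu_i=(XX^T)_{ii}$, and the left side equals $\det(X^T\diag(e^f)X)$ by Cauchy--Binet. We then use $\det M\le\exp\tr(M-I)$ for $M\succ0$.

Expanding to second order gives the variance bound for scalars, and summing over coordinates gives it for vectors. The same inequality gives Bernstein's bound for scalars: $\Pr(|\zeta|>\sqrt{2VL}+BL)\le2e^{-L}$.

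For vectors, let $\theta$ be an independent standard Gaussian vector. Let $\mathcal A$ be the event that
\[
\max_i|\ip\theta{v_i}|\le B\sqrt{2\log(40N)}\quad\text{and}\quad\sum_i\mu_i\ip\theta{v_i}^2\le20V.
\]
Then $\Pr(\mathcal A)\ge0.9$. For each fixed $\zeta$, $\Pr(|\ip\theta\zeta|\ge\|\zeta\|/2)\ge0.6$. With $x=\sqrt{40VL}+BL\sqrt{2\log(40N)}$, the scalar bound gives
\[
\tfrac12\Pr(\|\zeta\|>2x)\le\Pr\big(\mathcal A\text{ and }|\ip\theta\zeta|>x\big)\le2e^{-L}.\qedhere
\]
\end{proof}

\begin{theorem}[{Matrix Chernoff without replacement, \cite[Theorem 2.2]{tropp}}]\label{thm:chernoff}
Consider a finite family of positive semidefinite $N\times N$ matrices with average $I$ and norms at most $B$. Let $M$ be the average of $n$ of them, sampled uniformly without replacement. For $u\in[0,1)$,
\[
\Pr\big(\lambda_{\min}(M)\le1-u\big)\le N\exp\Big(-\frac{u^2n}{2B}\Big).
\]
\end{theorem}

\end{document}
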